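# Sharp Lower Bounds up to the Problem Dimension for Deterministic First-Order and Hessian-Vector Methods on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** Exact lower bounds for minimizing a quadratic in dimension $n$ by an arbitrary deterministic first-order method have been known for only about $n/2$ oracle calls. We extend them to $n-1$ calls. For every positive definite quadratic and every deterministic method that makes $k$ gradient calls, the first at the starting point, there is a rotation of the problem on which the method is no more accurate than the best point of the $k$th Krylov subspace. Hence the minimax error on quadratics with a given condition number is exactly the Chebyshev bound for all $k\le n-1$. If the calls also return $h$ Hessian-vector products in total, the minimax error is unchanged for $k+h<n$ and is zero for $k+h>n$. The case $k+h=n$ is left open. The lower bounds cover deterministic quasi-Newton methods with any initial matrix, and truncated-Newton methods, provided that they access the objective only through these oracles. Further, on every orthogonally invariant class of symmetric positive definite matrices, Krylov information is optimal up to one matrix-vector product. For these classes this proves a conjecture of Traub and Woźniakowski up to an additive one, and we show that the additive one cannot be removed.

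**Keywords** Quasi/truncated-Newton methods · Krylov information · Complexity analysis

**Mathematics Subject Classification** 90C53 · 90C60 · 65F10

## 1 Introduction

Quasi-Newton and truncated-Newton methods collect curvature information one direction at a time, and under standard assumptions they eventually converge superlinearly [1]. For large problems it matters how long this can take. Jensen and Diehl [2] showed that many of these methods, applied to a quadratic, keep their iterates in the span of the observed gradients. They concluded that in dimension $n$ the worst-case rate is at best linear during the first $n/2$ iterations. Their argument follows Nesterov [3], and it needs the initial quasi-Newton matrix to be a multiple of the identity.

For methods that stay in this span, the sharp bound is classical: the Chebyshev estimate for the conjugate gradient method is attained at each step $k\le n-1$ [4]. A general initial matrix or a preconditioner takes a method out of the span, and the problem becomes harder. The standard tool is then the resisting oracle of Nemirovsky and Yudin [5], which rotates the problem as the queries arrive. It spends two dimensions on each query, one for the query and one for the answer, so it also stops at about $n/2$.

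The same barrier appears in the theory of linear systems. Traub and Woźniakowski [6] conjectured that, on any orthogonally invariant class of matrices, no adaptive choice of matrix-vector products is better than $Ab,A^2b,\dots$. Chou [7] proved this up to a factor of two. Nemirovsky [8] proved it exactly for several important classes, provided that there are at most $(n-3)/2$ products; see also [9] and the account in [10, §5]. To our knowledge, these are the closest earlier results.

Later work has gone in other directions. Lower bounds for randomized methods, sharp at best up to constant factors in the number of products, are given in [11–13]. A reduction of deterministic methods to Krylov methods, in a two-sided model where both the input and the output are rotated, appears in [14]. On the larger class of all smooth strongly convex functions, Drori and Taylor [15] found the exact first-order minimax error for $n\ge 2k+1$. Obozov and Gasnikov [16] found the complexity of that class in every dimension, up to constant factors. These last two results use non-quadratic functions, and they neither imply nor follow from ours.

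Two questions remain. (i) Can a deterministic method that leaves the span beat the Chebyshev bound on quadratics when $n/2<k<n$? (ii) How much is gained if the oracle also returns Hessian-vector products?

**Contributions** We answer the first question in the negative. It follows from a comparison theorem that holds for each individual positive definite quadratic. The new ingredient is a resisting oracle that spends only one dimension on each query: among the rotations consistent with its earlier answers, it picks one that maximizes the curvature along the new query. For the second question, we show that $h$ additional Hessian-vector products, made in parallel with $k$ gradient calls, do not change the minimax error on quadratics as long as $k+h<n$. We also replace Chou's factor of two by an additive one for positive definite classes, and show that this is best possible. All results concern deterministic methods in exact arithmetic.

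Section 2 contains the comparison theorem and the exact bounds for first-order methods. Section 3 applies them to quasi-Newton methods. Section 4 treats Hessian-vector products and the truncated-Newton method, and Section 5 concludes. The longer proofs are in the appendices.

## 2 First-Order Methods

We write $\|\cdot\|$ for the Euclidean norm and consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\tfrac12x^TAx-b^Tx, \tag{1}$$

where $A$ is symmetric positive definite and $b\neq0$. The minimizer is $x^\star=A^{-1}b$, the optimal value is $f^\star$, and the condition number is $Q=\lambda_{\max}(A)/\lambda_{\min}(A)$. After a translation we may take $x_0=0$ as the starting point. The Krylov subspaces are $K_j=\operatorname{span}\{b,Ab,\dots,A^{j-1}b\}$. We put $K=K_n$ and call $\ell=\dim K$ the grade of the problem. The subspace $K$ is invariant under $A$ and contains $x^\star$.

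Fix $\gamma\ge0$. We measure the error of a point $x$ by $\|A^\gamma(x-x^\star)\|$. For $\gamma=0,\frac12,1$ this is the distance to the minimizer, $\sqrt{2(f(x)-f^\star)}$ and the gradient norm, respectively. Let $\Pi_j$ be the set of real polynomials of degree at most $j$ with $p(0)=1$. For a subspace $X$, define

$$d(X)=\min_{x\in X}\|A^\gamma(x-x^\star)\|,\qquad \Delta_j=d(K_j)=\min_{p\in\Pi_j}\|A^\gamma p(A)x^\star\|. \tag{2}$$

For $\gamma=\frac12$, $\Delta_j$ is the error of the conjugate gradient method after $j$ iterations.

For an orthogonal matrix $U$, let $f_U(x)=f(Ux)$. This is a problem of the form (1) with data $U^TAU$ and $U^Tb$. The error of $x$ on $f_U$ is

$$e_U(x)=\|A^\gamma(Ux-x^\star)\|.$$

**Definition 2.1** A *deterministic first-order method* calls the oracle $x\mapsto(f(x),\nabla f(x))$ at $x_0,x_1,\dots$. Here $x_0=0$, and each $x_j$ with $j\geq1$ is an arbitrary function of the answers at $x_0,\dots,x_{j-1}$. Its output after $k$ calls is $x_k$.

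The method may depend on $n$, on $k$ and on the problem class. We call it a *span method* if $x_j$ always lies in the span of the earlier gradients. On (1) this gives $x_j\in K_j$. The result that we improve is the following.

**Theorem 2.1** [2, Theorems 2.2 and 4.1] *Let $1\le k\le n/2$ and $Q\ge8$. There is a smooth strongly convex function on $\mathbb R^n$ with condition number $Q$ on which every span method, and every generalized first-order method in the sense of* [2, Definition 4.1]*, satisfies*

$$\frac{\|x_k-x^\star\|^2}{\|x_0-x^\star\|^2}\ge\frac12\left(\frac{\sqrt Q/\beta-1}{\sqrt Q/\beta+1}\right)^{2k},\qquad\beta=1.1 .$$

Without the span assumption the hard function must depend on the method, since a method could output the minimizer of any fixed function. Our main theorem shows that a rotation is all that is needed.

**Theorem 2.2** *Consider any problem (1), any $\gamma\ge0$ and any $1\le k<\ell$. For every deterministic first-order method there is an orthogonal matrix $U$ with $Ub=b$ such that the points generated on $f_U$ satisfy*

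$$e_U(x_k)\ge\Delta_k \tag{3}$$

*and*

$$e_U(x)\ge\Delta_{j+1}\quad\text{for all }x\in\operatorname{span}\{x_0,\dots,x_j\},\ 0\le j<k. \tag{4}$$

*Proof* See Appendix 1. □

For $k\ge\ell$ we have $\Delta_k=0$, so (3) in fact holds for every $k\geq 1$ and in every dimension.

The proof keeps track of a subspace $V$ that contains the rotated queries and a subspace $W$ that also contains the rotated answers. We call the pair $(V,W)$ *admissible* if

$$V\subseteq W,\qquad b\in W,\qquad AV\subseteq W,\qquad \dim W\le\dim V+1 .$$

We write $W^{[i]}=W+AW+\dots+A^iW$. The next lemma says that an arbitrary query can be made no more useful than one Krylov step.

**Lemma 2.1** *Let $(V,W)$ be admissible and let $v\in\mathbb R^n$. There are an orthogonal matrix $G$ that fixes $W$ pointwise and an admissible pair $(V',W')$ such that $V\subseteq V'$, $Gv\in V'$, $W\subseteq W'$, $\dim W'\le\dim W+1$, and*

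$$d\big(W'^{[i]}\big)\ge d\big(W^{[i+1]}\big)\quad\text{for all }i\ge0. \tag{5}$$

*Proof* If $v\in W$, take $G=I$, $V'=W$ and $W'=W+AW$. Since $AV\subseteq W$ and $V$ has codimension at most one in $W$, we have $\dim W'\le\dim W+1$. The pair is admissible, and (5) holds with equality.

Now let $v=w+z_0$ with $w\in W$ and $0\ne z_0\in Z:=W^\perp$. Let $P$ be the orthogonal projection onto $Z$, and let $C$ be the restriction of $PA$ to $Z$. The operator $C$ is symmetric positive definite.

*Choice of the rotation.* Let $z$ maximize $\varphi(z)=(w+z)^TA(w+z)$ on the sphere $\{z\in Z:\|z\|=\|z_0\|\}$. Then there is a number $\xi$ with

$$PA(w+z)=\xi z,\qquad 0\prec C\preceq\xi I. \tag{6}$$

This is the optimality condition familiar from trust-region subproblems [17]. The equation is the Lagrange condition. It implies that

$$0\le\varphi(z)-\varphi(z')=(z'-z)^T(\xi I-C)(z'-z)$$

for every $z'$ on the sphere. Every vector of $Z$ that is not orthogonal to $z$ is a multiple of some $z'-z$, so $C\preceq\xi I$ follows by continuity.

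Choose an orthogonal $G$ that fixes $W$ pointwise and maps $z_0$ to $z$. Put

$$v'=Gv=w+z,\qquad V'=V+\operatorname{span}\{v'\},\qquad W'=W+\operatorname{span}\{v'\}.$$

Both dimensions increase by one. By (6),

$$(A-\xi I)v'\in W. \tag{7}$$

Hence $Av'\in W'$, and $(V',W')$ is admissible. Further, (7) gives $(A-\xi I)W'\subseteq W^{[1]}$, and therefore

$$(A-\xi I)W'^{[i]}\subseteq W^{[i+1]}. \tag{8}$$

*Comparison of the distances.* For every subspace $X$,

$$d(X)=\max\{y^Tx^\star:\ y\perp X,\ \|A^{-\gamma}y\|\le1\}. \tag{9}$$

Let $y$ attain this maximum for $X=W^{[i+1]}$. If $y=0$ there is nothing to prove. Otherwise, put

$$y'=(I-A/\xi)\,y .$$

By (8) and the symmetry of $A$, we have $y'\perp W'^{[i]}$. Since $y\perp W$ and $b\in W$,

$$y'^Tx^\star=y^Tx^\star-y^Tb/\xi=y^Tx^\star .$$

By (9), it remains to show that $\|A^{-\gamma}y'\|\le\|A^{-\gamma}y\|$.

Let $m_t=y^TA^ty>0$ for real $t$. Since $y$ is orthogonal to $W$ and to $AW$, both $y$ and $Ay$ lie in $Z$. Thus $Ay=Cy$, and (6) gives

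$$m_2=y^TC^2y\le\xi\,y^TCy=\xi m_1 .$$

By Hölder's inequality, $\log m_t$ is convex in $t$, so $m_{t+1}/m_t$ is nondecreasing. Since $1-2\gamma\le1$, we obtain $m_{2-2\gamma}\le\xi m_{1-2\gamma}$. Consequently,

$$\|A^{-\gamma}y'\|^2=m_{-2\gamma}-\frac{2m_{1-2\gamma}}{\xi}+\frac{m_{2-2\gamma}}{\xi^2}\le m_{-2\gamma}=\|A^{-\gamma}y\|^2 . \qquad\square$$

*Remark 2.1* Relation (7) says that the query is turned into a rational Krylov step with pole $\xi$, in the sense of Ruhe [18]. The query and its answer then share one new dimension. Maximizing the curvature places the pole at or beyond the top of the spectrum of $C$, which is what makes the step harmless.

Theorem 2.2 reduces the minimax problem to polynomial approximation.

**Theorem 2.3** *Let $1\le k\le n-1$, $\gamma\ge0$ and $\theta\in\mathbb R$. Let $S\subset(0,\infty)$ be a compact set with at least $k+1$ points. Then*

$$\min_{\text{methods}}\ \sup_f\ \frac{\|A^\gamma(x_k-x^\star)\|}{\|A^\theta(x_0-x^\star)\|}=\min_{p\in\Pi_k}\ \max_{\lambda\in S}\ \lambda^{\gamma-\theta}|p(\lambda)|. \tag{10}$$

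*The minimum on the left is over all deterministic first-order methods, and the supremum is over all problems (1) on $\mathbb R^n$ with the spectrum of $A$ in $S$.*

**Corollary 2.1** *Let $1\le k\le n-1$, and fix a deterministic first-order method.*

*(a) Let $Q>1$ and $\rho=(\sqrt Q-1)/(\sqrt Q+1)$. There is a problem (1) with condition number $Q$ on which*

$$\frac{\|x_k-x^\star\|}{\|x_0-x^\star\|}\ge\frac{2\rho^k}{1+\rho^{2k}}. \tag{11}$$

*On the same problem, $\|x-x^\star\|\ge\rho^{j+1}\|x_0-x^\star\|$ for all $x\in\operatorname{span}\{x_0,\dots,x_j\}$ and $0\le j<k$.*

*(b) Let $L>0$. There is a problem (1) with $\lambda_{\max}(A)=L$ on which*

$$\frac{f(x_k)-f^\star}{\|x_0-x^\star\|^2}\ge\frac{L}{2(2k+1)^2}. \tag{12}$$

*On these classes of quadratics, neither (11) nor (12) can be improved.*

*Proof of Theorem 2.3 and Corollary 2.1* See Appendix 2. □

The right-hand side of (11) is at least $\rho^k$. Compared with Theorem 2.1, the corollary therefore removes the span assumption, the factor $\frac12$, the constant $\beta$ and the condition $Q\ge8$, and it extends the range to $k\le n-1$. The constants in (11) and (12) are classical [4, 8, 9]. What is new is that they hold for all deterministic methods throughout this range. The lower bounds also apply to every function class that contains the quadratics in question, for example one with a Lipschitz continuous Hessian.

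### 2.1 Optimality of Krylov Information

Fix a unit vector $b$ and a class $\mathcal C$ of nonsingular $n\times n$ matrices. Assume that the class is orthogonally invariant, so that $A\in\mathcal C$ implies $U^TAU\in\mathcal C$ for every orthogonal $U$. Let $N(\epsilon)$ be the least number of adaptively chosen products with $A$ that lets a deterministic method find $x$ with $\|Ax-b\|\le\epsilon$ for every $A\in\mathcal C$. Let $N^{\rm Kr}(\epsilon)$ be the corresponding number when the products must be $Ab,A^2b,\dots$. The conjecture of [6], as stated in [10, §5], is that $N^{\rm Kr}=N$. Chou's bound is $N^{\rm Kr}\le2N+2$.

**Corollary 2.2** *If $\mathcal C$ is an orthogonally invariant class of symmetric positive definite matrices, then for every $n$ and every $\epsilon>0$,*

$$N(\epsilon)\le N^{\rm Kr}(\epsilon)\le N(\epsilon)+1 .$$

*There are such a class and an $\epsilon$ for which the second inequality is an equality.*

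*Proof* The first inequality is immediate. Since $Ax=\nabla f(x)+b$, a method with $N$ products is a first-order method with $k=N+1$ calls. Apply (3) with $\gamma=1$ to any $A\in\mathcal C$. The rotated matrix is in $\mathcal C$ and the right-hand side is still $b$, so

$$\min_{x\in K_{N+1}}\|Ax-b\|\le\epsilon .$$

A minimizer can be computed from $b,Ab,\dots,A^{N+1}b$. This proves the second inequality.

For the last claim, let $\mathcal C$ consist of the symmetric $2\times2$ matrices whose trace and determinant are $(6,1)$ or $(7,2)$. They are positive definite. Query a unit vector $v$, and write $Av=(a,c)^T$ in an orthonormal basis $e_1=v,e_2$ with $c\ge0$. The answer determines $A$ unless it fits both cases, that is, unless

$$a(6-a)-c^2=1\quad\text{and}\quad a(7-a)-c^2=2 .$$

These equations give $a=1$ and $c=2$, and the two candidates are

$$A_1=\begin{bmatrix}1&2\\2&5\end{bmatrix},\qquad A_2=\begin{bmatrix}1&2\\2&6\end{bmatrix}.$$

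The best residual that can then be guaranteed for a right-hand side $g$ is $r(g)=\min_x\max_i\|A_ix-g\|$. The function $r$ is absolutely homogeneous. It does not change when a multiple of $A_1e_1=A_2e_1=e_1+2e_2$ is added to $g$. Hence $r(e_1)=2r(e_2)$. Also $r(e_2)>0$, because $A_1^{-1}e_2\ne A_2^{-1}e_2$.

The Krylov query $v=b$ thus has worst-case residual $2r(e_2)$, whereas a query $v\perp b$ has worst-case residual $r(e_2)$. For $\epsilon=r(e_2)$ we get $N(\epsilon)\le1$ and $N^{\rm Kr}(\epsilon)\ge2$. □

## 3 Quasi-Newton Methods

A line search quasi-Newton method has the form

$$x_{j+1}=x_j+t_js_j,\qquad s_j=-H_j\nabla f(x_j),\qquad j=0,1,\dots \tag{13}$$

We make only two assumptions. First, $H_j$ is a deterministic function of the values and gradients computed so far. Second, $t_j$ is a deterministic function of these data and of the values and gradients of $f$ on the line $x_j+\mathbb Rs_j$. A method that stops is continued by repeating its last point.

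The assumptions cover the Broyden and Huang families and L-BFGS, with exact or inexact line searches. Unlike in [2], the matrix $H_0$ can be any fixed matrix, and the update can have any form.

**Lemma 3.1** *On problem (1), the iteration (13) can be carried out by a deterministic first-order method that calls the oracle at $0,s_0,s_1,\dots$.*

*Proof* The first call gives $f(x_0)$ and $\nabla f(x_0)$. Suppose that $x_j$, $f(x_j)$, $\nabla f(x_j)$ and the earlier data are known. Then $s_j$ is known, and a call at $s_j$ gives $As_j=\nabla f(s_j)-\nabla f(0)$. For all $t$,

$$\nabla f(x_j+ts_j)=\nabla f(x_j)+tAs_j,\qquad f(x_j+ts_j)=f(x_j)+t\nabla f(x_j)^Ts_j+\tfrac12t^2s_j^TAs_j .$$

This determines $t_j$, $x_{j+1}$, and the value and gradient at $x_{j+1}$. □

**Corollary 3.1** *Let $n\ge2$ and $Q>1$. For every method (13) that satisfies the two assumptions, there is a quadratic on $\mathbb R^n$ with condition number $Q$ on which*

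$$\|x_j-x^\star\|\ge\left(\frac{\sqrt Q-1}{\sqrt Q+1}\right)^{j+1}\|x_0-x^\star\|\qquad\text{for all }0\le j\le n-2 .$$

*Proof* Apply Corollary 2.1(a), with $k=n-1$, to the method of Lemma 3.1. The iterate $x_j$ lies in the span of its first $j+1$ query points $0,s_0,\dots,s_{j-1}$. □

Thus a single function keeps the error above a linearly convergent sequence for $n-2$ iterations. The range is nearly the largest possible, since BFGS with exact line searches solves (1) in at most $n$ iterations [1].

## 4 Generalized First-Order Methods and the Truncated-Newton Method

A truncated-Newton method combines gradient evaluations with Hessian-vector products in an inner iteration. Counting both kinds of evaluation gives the following bound.

**Corollary 4.1** *Consider a deterministic method that accesses $f$ only through evaluations of $(f,\nabla f)$, the first at $x_0$, and through Hessian-vector products. If it uses $k\le n-1$ such evaluations and products in total, then each of (11) and (12) holds for its output on some quadratic of the stated class.*

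*Proof* On (1) we have $\nabla^2f(x)z=\nabla f(z)-\nabla f(0)$. Each product can therefore be replaced by one first-order call, and Corollary 2.1 applies. □

The inner solver is arbitrary. It may use a preconditioner that is fixed in advance or built from earlier answers, but not one built from separate access to the entries of the Hessian.

Jensen and Diehl also proposed an oracle that returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)z$ in a single call. Their lower bound for it assumes a subspace condition on $x$ and $z$. We drop that condition and allow any number of directions in a call.

**Definition 4.1** A *deterministic generalized first-order method with $k$ calls and $h$ directions* makes calls at $x_0=0,x_1,\dots,x_{k-1}$ and outputs $x_k$. With the point $x_j$ it submits $h_j\ge0$ directions. It receives $f(x_j)$, $\nabla f(x_j)$, and $\nabla^2f(x_j)z$ for each submitted direction $z$. The points, the directions and the numbers $h_j$ are arbitrary functions of the answers to earlier calls, subject to $h_0+\dots+h_{k-1}\le h$.

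### 4.1 The Minimax Error on Quadratic Functions

**Theorem 4.1** *Let $k\geq1$ and $h\ge 0$. The following hold for the methods of Definition 4.1.*

*(a) If $k<\ell$ and $h\le n-\ell$, then for every method and every $\gamma\geq 0$ there is an orthogonal $U$ for which (3) and (4) hold.*

*(b) If $k+h<n$, then Theorem 2.3 and Corollary 2.1 hold with the same values.*

*(c) If $k+h>n$, then some method returns the exact minimizer of every problem (1).*

*Proof* See Appendix 3. □

The oracle of [2] has one direction in each call, so $h=k$. For this oracle the minimax relative distance on quadratics with condition number $Q$ is exactly $2\rho^k/(1+\rho^{2k})$ when $k<n/2$, and it is zero when $k>n/2$. The threshold $n/2$ is therefore real when each call delivers two products. When each product is counted separately, the threshold is $n$.

## 5 Conclusions

We return to the two questions of the introduction. First, a deterministic first-order method cannot beat the Chebyshev bound on quadratics for any $k\le n-1$. It cannot even beat the best Krylov approximation on all rotations of one fixed positive definite problem. Second, $h$ Hessian-vector products made in parallel with $k$ gradient calls leave the minimax error on quadratics unchanged for $k+h<n$, and they reduce it to zero for $k+h>n$.

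We have not determined the minimax error at the single count $k+h=n$. The matching upper bounds are claimed only for quadratics. The resisting oracle does not apply to randomized methods, and Lemma 2.1 uses positive definiteness, so Corollary 2.2 says nothing about indefinite or nonsymmetric classes.

## Appendix 1: Proof of Theorem 2.2

The rotation framework is that of [5, 7, 8], with Lemma 2.1 as the new step. We begin with a consistency property. Let $V\subseteq W$ be subspaces with $b\in W$ and $AV\subseteq W$, and let the orthogonal matrix $G$ fix $W$ pointwise. If $Ux\in V$, then $GUx=Ux$, and $G^T$ fixes $AUx-b\in W$. Hence

$$f_{GU}(x)=f_U(x),\qquad\nabla f_{GU}(x)=U^TG^T(AUx-b)=\nabla f_U(x). \tag{14}$$

For $j=1,\dots,k$ we construct orthogonal matrices $U_j$ with $U_jb=b$ and increasing admissible pairs $(V_j,W_j)$. They will have the following properties, where the points are those generated on $f_{U_j}$:

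$$U_jx_t\in V_{t+1}\quad(0\le t<j),\qquad\quad d\big(W_j^{[i]}\big)\ge\Delta_{j+i}\quad(i\ge0). \tag{15}$$

*Induction start.* Take $U_1=I$, $V_1=\{0\}$ and $W_1=\operatorname{span}\{b\}$. Then $U_1x_0=0\in V_1$ and $W_1^{[i]}=K_{i+1}$, so (15) holds.

*Induction step.* Let $j<k$, and let $x_j$ be the next point generated on $f_{U_j}$. Apply Lemma 2.1 to $(V_j,W_j)$ and $v=U_jx_j$. Put $U_{j+1}=GU_j$ and $(V_{j+1},W_{j+1})=(V',W')$.

By (14), the answers at $x_0,\dots,x_{j-1}$ are the same for $f_{U_{j+1}}$ as for $f_{U_j}$. The method is deterministic, so it generates the same points $x_0,\dots,x_j$ on both functions. The matrix $G$ fixes $b$ and the images of $x_0,\dots,x_{j-1}$, and $U_{j+1}x_j\in V_{j+1}$. Finally, (5) gives

$$d\big(W_{j+1}^{[i]}\big)\ge d\big(W_j^{[i+1]}\big)\ge\Delta_{j+1+i}.$$

Thus (15) holds for $j+1$.

*The output.* Let $R$ be the reflection that equals $I$ on $W_k$ and $-I$ on $W_k^\perp$. By (14), the method generates the same points $x_0,\dots,x_k$ on $f_{U_k}$ and on $f_{RU_k}$. The midpoint of $U_kx_k$ and $RU_kx_k$ lies in $W_k$. By the triangle inequality,

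$$\tfrac12\big(e_{U_k}(x_k)+e_{RU_k}(x_k)\big)\ge d(W_k)\ge\Delta_k .$$

So (3) holds for $U=U_k$ or for $U=RU_k$, and both matrices fix $b$. For $j<k$, both map $\operatorname{span}\{x_0,\dots,x_j\}$ into $V_{j+1}\subseteq W_{j+1}$. Since $d(W_{j+1})\ge\Delta_{j+1}$, this proves (4). □

## Appendix 2: Proof of Theorem 2.3 and Corollary 2.1

Write $\omega(\lambda)=\lambda^{\gamma-\theta}$.

*Upper bound.* Let $p(\lambda)=1-\lambda q(\lambda)$ belong to $\Pi_k$. The first call gives $b$, and each later call gives one product with $A$. So $k$ calls suffice to compute $x_k=q(A)b$. Then $x^\star-x_k=p(A)x^\star$, and the ratio in (10) is at most $\max_S\omega|p|$.

*A hard instance.* The following construction of extremal weights is classical; compare [4]. Suppose that $p^\star\in\Pi_k$, points $0<\lambda_0<\dots<\lambda_k$ and a number $\varepsilon>0$ satisfy

$$\omega(\lambda_i)p^\star(\lambda_i)=\sigma(-1)^i\varepsilon,\qquad i=0,\dots,k, \tag{16}$$

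with a fixed sign $\sigma$. The numbers $c_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$ have signs $(-1)^i$. By Lagrange interpolation at zero,

$$\sum_{i=0}^kc_ip(\lambda_i)=1\qquad\text{for all }p\in\Pi_k .$$

Taking $p=p^\star$ shows that $\sigma=1$ and that the positive numbers $\nu_i=\varepsilon|c_i|/\omega(\lambda_i)$ sum to one. For any $p\in\Pi_k$, the Cauchy–Schwarz inequality now gives

$$\varepsilon=\sum_i\nu_i(-1)^i\omega(\lambda_i)p(\lambda_i)\le\Big(\sum_i\nu_i\,\omega(\lambda_i)^2p(\lambda_i)^2\Big)^{1/2}. \tag{17}$$

Since $n\ge k+1$, we can define

$$A=\operatorname{diag}(\lambda_0,\dots,\lambda_k,\lambda_k,\dots,\lambda_k),\qquad x^\star=\big(\lambda_0^{-\theta}\sqrt{\nu_0},\dots,\lambda_k^{-\theta}\sqrt{\nu_k},0,\dots,0\big)^T, \tag{18}$$

and $b=Ax^\star$. This problem has grade $\ell=k+1$ and satisfies $\|A^\theta x^\star\|=1$. By (2) and (17), $\Delta_k\ge\varepsilon$. Rotations preserve the spectrum and the normalization. Hence Theorem 2.2 gives, for every method, a rotation of (18) on which the ratio in (10) is at least $\varepsilon$.

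*Theorem 2.3.* Let $\varepsilon$ be the right-hand side of (10), attained by $p^\star$. It is positive because $S$ has at least $k+1$ points. The functions $\omega\lambda,\dots,\omega\lambda^k$ form a Haar system on $[\min S,\max S]$. The alternation theorem [19, Chapter 3] states that the error of a best uniform approximation from a $k$-dimensional Haar system, on a closed subset of the interval, attains its maximum modulus at $k+1$ points with alternating signs. This gives (16) with all $\lambda_i\in S$, and (10) follows.

*Corollary 2.1(a).* Take $\gamma=\theta=0$ and $0<\mu<L$ with $L/\mu=Q$. Let $T_m$ be the Chebyshev polynomial of degree $m$, and put

$$\tau_m=T_m\Big(\frac{L+\mu}{L-\mu}\Big)=\frac{\rho^{-m}+\rho^m}{2},\qquad p_m(\lambda)=\frac1{\tau_m}T_m\Big(\frac{L+\mu-2\lambda}{L-\mu}\Big).$$

Then $p_m\in\Pi_m$ and $|p_m|\le1/\tau_m$ on $[\mu,L]$. The polynomial $p^\star=p_k$ satisfies (16) with $\varepsilon=1/\tau_k$ at the points

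$$\lambda_i=\frac{L+\mu}{2}-\frac{L-\mu}{2}\cos\frac{i\pi}{k},$$

which include $\mu$ and $L$. This proves (11), and the upper bound with $p=p_k$ shows that it is sharp.

For $1\le m\le k$, multiply a minimizing polynomial for $\Delta_m$ by $p_{k-m}$. This gives $\Delta_k\le\Delta_m/\tau_{k-m}$, and so

$$\Delta_m\ge\frac{\tau_{k-m}}{\tau_k}=\rho^m\,\frac{1+\rho^{2(k-m)}}{1+\rho^{2k}}\ge\rho^m .$$

Together with (4), this proves the second assertion of (a).

*Corollary 2.1(b).* Take $\gamma=\frac12$ and $\theta=0$. With $\lambda=L\sin^2t$, the formula

$$p^\star(\lambda)=\frac{\sin((2k+1)t)}{(2k+1)\sin t}$$

defines a polynomial in $\Pi_k$. It satisfies $\sqrt\lambda\,|p^\star(\lambda)|\le\varepsilon:=\sqrt L/(2k+1)$ on $[0,L]$. Condition (16) holds at $t_i=(2i+1)\pi/(4k+2)$ for $i=0,\dots,k$, and $\lambda_k=L$. Since $f(x)-f^\star=\frac12\|A^{1/2}(x-x^\star)\|^2$, this proves (12). The upper bound with $p=p^\star$ shows that it is sharp. □

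## Appendix 3: Proof of Theorem 4.1

*Part (a).* We absorb the additional directions in spare eigenvectors, as in the classical resisting oracle, and treat one vector of each call by Lemma 2.1.

The subspace $K^\perp$ is invariant under $A$, so it has an orthonormal basis of eigenvectors $u_1,\dots,u_{n-\ell}$. Put $F_r=\operatorname{span}\{u_1,\dots,u_r\}$. Since $x^\star\in K$, and $A^\gamma$ preserves both $K$ and $K^\perp$,

$$d(X\oplus F_r)=d(X)\qquad\text{for every subspace }X\subseteq K. \tag{19}$$

The consistency property (14) extends to Hessian-vector products. Indeed, in the setting of (14), $Uz\in V$ implies

$$\nabla^2f_{GU}(x)z=U^TG^TAUz=U^TAUz=\nabla^2f_U(x)z .$$

If $(V,W)$ is an admissible pair in $K$, this property applies to the subspaces $V\oplus F_r\subseteq W\oplus F_r$.

For $j=1,\dots,k$ we construct orthogonal matrices $U_j$ and increasing admissible pairs $(V_j,W_j)$ in $K$, with $\dim W_j\le j$. Write $r_j=h_0+\dots+h_{j-1}$, so that $r_j\le h\le n-\ell$. We require two properties of the run on $f_{U_j}$:

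1. For each $t<j$, the matrix $U_j$ maps $x_t$ and the directions submitted with it into $V_{t+1}\oplus F_{r_{t+1}}$.
2. For all $i\ge0$, $d(W_j^{[i]})\ge\Delta_{j+i}$.

*Induction start.* The first call does not depend on $f$. Choose $U_1$ to map its directions into $F_{h_0}$, and take $V_1=\{0\}$ and $W_1=\operatorname{span}\{b\}$.

*Induction step.* Let $j<k$ and abbreviate $r=r_j$. Let $X$ be the span of the images under $U_j$ of the next point $x_j$ and of its $h_j$ directions. Let $\bar X$ be the orthogonal projection of $X$ onto $(V_j\oplus F_r)^\perp$, so that $\dim\bar X\le h_j+1$.

The subspace $Y=(W_j\oplus F_r)^\perp$ has codimension at most one in $(V_j\oplus F_r)^\perp$. We can therefore write

$$\bar X=X_1\oplus\operatorname{span}\{v\},\qquad X_1\subseteq Y,\qquad\dim X_1\le h_j,\qquad v\perp X_1,$$

where $v=0$ if $\bar X=\{0\}$. Since $v\perp F_r$, we have $v=w+z_0$ with $w\in W_j$ and $z_0\in Y$. Both $v$ and $w$ are orthogonal to $X_1$, and hence so is $z_0$.

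Because $\dim W_j\le j<\ell$, the subspace $K\cap W_j^\perp$ of $Y$ is nonzero. It is orthogonal to $u_{r+1},\dots,u_{r+h_j}$, which also lie in $Y$. There is thus an orthogonal matrix $G_1$ that fixes $W_j\oplus F_r$ pointwise and satisfies

$$G_1X_1\subseteq\operatorname{span}\{u_{r+1},\dots,u_{r+h_j}\},\qquad G_1z_0\in K\cap W_j^\perp .$$

In particular, $G_1v\in K$. Apply Lemma 2.1 in the space $K$ to the pair $(V_j,W_j)$ and the vector $G_1v$. This gives a pair $(V_{j+1},W_{j+1})$ and an orthogonal map $G_2$ of $K$, which we extend by the identity on $K^\perp$. Put $U_{j+1}=G_2G_1U_j$.

The product $G_2G_1$ fixes $W_j\oplus F_r$ pointwise. So the earlier answers, the images of the earlier vectors and the next call are all unchanged. Moreover,

$$G_2G_1X\subseteq(V_j\oplus F_r)+G_1X_1+\operatorname{span}\{G_2G_1v\}\subseteq V_{j+1}\oplus F_{r_{j+1}} .$$

This gives property 1. Property 2 follows from (5), and the lemma also gives $\dim W_{j+1}\le j+1$.

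*The output.* Use the reflection argument of Appendix 1 with $W_k\oplus F_{r_k}$ in place of $W_k$. By (19) and properties 1 and 2, we obtain (3) and (4).

*Part (b).* The instance (18) has grade $\ell=k+1$, so the condition $h\le n-\ell$ is equivalent to $k+h<n$. The lower bounds of Appendix 2 follow with part (a) in place of Theorem 2.2. The upper bounds use no directions and remain valid.

*Part (c).* The first call gives $b$. The other $k-1$ points and the $h$ directions give $k-1+h\ge n$ products with $A$. Choosing the standard basis vectors determines $A$, and hence $x^\star$. □
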